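# Slow Gossip Replaces Early Stopping: The Limit of Decentralized Gradient Descent in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sun proved that decentralized gradient descent (DGD) on the over-parameterization $w=u\odot u-v\odot v$ estimates a sparse model optimally if the network is very well connected and the iteration is stopped early. We ask what the agents learn if the network mixes slowly and nobody stops. For $N$ Gaussian samples in dimension $d$, spread thinly over a symmetric network, we prove that DGD converges to a common interpolator, and we compute its error. Averaging among agents with conflicting noise inflates the parameters until the noise can be absorbed harmlessly. When mixing is slow enough, the final scale forgets the initialization, the step size and the network: every product $u_jv_j$ is asymptotically $0.186\ldots\sigma\sqrt N/d$. The squared error is then $1.44\ldots\sigma^2N/d$ plus a near-minimax term $N^{o(1)}\sigma^2s/N$. No interpolator can do better than $\sigma^2N/d$. Faster mixing increases the constant along an explicit curve, and under perfect mixing the same algorithm can have squared error $\sigma^2N^{-o(1)}$.

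## 1 Introduction

Gradient descent from a small initialization favors sparse solutions. With noisy data, this preference first finds the signal and then does harm, because it packs the noise into a few large coordinates. The usual remedy is early stopping. In decentralized training, disagreement among agents is normally treated as a second source of error, to be suppressed by fast communication. We show that it can remove the first.

Consider $m$ agents with $n$ samples each, and let $N=mn\ll d$. Agent $i$ observes

$$y_i=X_iw^\star+\xi_i\in\mathbb R^n,\tag{1}$$

where $w^\star\in\mathbb R^d$ is $s$-sparse and the noise has variance $\sigma^2$. Its loss is

$$f_i(u,v)=\tfrac1n\|X_i(u\odot u-v\odot v)-y_i\|^2.\tag{2}$$

Wu and Sun [1] showed that early-stopped DGD on (2) attains the minimax rate. For random designs they require the second singular value $\rho$ of the mixing matrix to be $O(m^{-4})$, so that DGD follows the centralized trajectory. We study the same algorithm when $\rho\to1$ and ask: *which interpolator does a slow network select?* Our contributions are as follows.

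- **A self-selected scale.** In centralized gradient flow, $u_jv_j$ is conserved, and its value determines the implicit bias. DGD increases it. Under slow mixing, it stops at a universal multiple of $\sigma\sqrt N/d$.
- **Statistical guarantee.** The limit has squared error $N^{o(1)}\sigma^2(s/N+N/d)$ at most, with no condition on the smallest signal entry. When the second term dominates, the error is asymptotically $1.44\ldots$ times that of the best interpolator chosen with knowledge of $w^\star$.
- **Dependence on the network.** The graph, step size and initialization enter the leading constant through one scalar. The constant grows as mixing improves. We also give parameters for which a slow network has polynomially small error and perfect averaging does not.
- **Technical analysis.** The local residuals can be much smaller than the residual of the averaged model, so consensus errors cannot be treated as a perturbation. We solve for their leading effect and reduce the dynamics to one scalar differential equation.

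## 2 Related works

Three lines of work are closest to ours.

- **Implicit regularization in diagonal networks.** Early-stopped centralized descent is analyzed in [2]. Woodworth et al. [3] showed that the initialization scale moves the limit between the minimum $\ell_1$ and minimum $\ell_2$ interpolators. We borrow the notion of an effective initialization, and the mirror descent viewpoint, from [4, 5]; see also [6]. In [4, 5], sampling noise and finite steps shrink the effective initialization. Gossip moves it in the other direction, and we find where it stops.

- **Noisy sparse interpolation.** The floor $\sigma^2N/d$ and a two-stage interpolator approaching it are due to [7]. The minimum $\ell_1$ interpolator has squared error about $\sigma^2/\log(d/N)$ [8]. Suitable minimum $\ell_p$ interpolators reach order $\sigma^2N/d$ for one-sparse signals, with unspecified constants [9]; see [10] for more general norms and distributions. The closest algorithmic result we know is that of Zhou and Ge [11], who add a linear branch whose relative weight is tuned using $\sigma$. Their squared error contains the term $s\log^4(d)\,\sigma^2N/d$, and for Gaussian designs they require $s^4\lesssim N\lesssim d^{2/3}$ up to logarithms. We keep the plain model (2), replace the factor $s\log^4d$ by an exact constant, and allow $s\le N^{1-c}$ and $d\ge N^{1+c}$. Our sparse term has a factor $N^{o(1)}$ where theirs is polylogarithmic.

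- **Implicit bias of decentralization.** For linearly parameterized least squares, decentralized methods retain the centralized bias [12]. Zhu et al. [13] relate consensus errors to sharpness-aware minimization. The matrix $(I-W)^\dagger W$, whose normalized trace appears below, also governs the heterogeneity bias in [14]. Our convergence argument uses the standard interpretation of DGD as descent on a penalized objective [15]. These works do not determine the limit of DGD on (2).

## 3 Preliminaries

### 3.1 Notations

We write $X,y,\xi$ for the stacked data and $\|\cdot\|$ for the Euclidean or spectral norm. All parameters may depend on $N$, and $N\to\infty$. The relation $a\prec b$ means $a\le N^{o(1)}b$, where the factor is deterministic and independent of time and of all indices. A term $O_\prec(b)$ has norm $\prec b$.

### 3.2 Method and Assumptions

Each agent starts at $u^{0,i}=v^{0,i}=\alpha\mathbf 1_d$ and runs the iteration of [1]:

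$$(u^{t+1,i},v^{t+1,i})=\sum_{k=1}^mW_{ik}\big[(u^{t,k},v^{t,k})-\eta\nabla f_k(u^{t,k},v^{t,k})\big].\tag{3}$$

Its estimate is $w^{t,i}=u^{t,i}\odot u^{t,i}-v^{t,i}\odot v^{t,i}$.

**Assumption 1 (data).** The entries of $X$ and $\xi/\sigma$ are independent standard Gaussians. For a fixed $c>0$, we have $N^{1+c}\le d\le N^{1/c}$ and $1\le s\le N^{1-c}$. Moreover, $n\prec1$ and $\|w^\star\|\prec\sigma$.

**Assumption 2 (network).** The matrix $W$ is nonnegative, symmetric and stochastic. Its eigenvalues satisfy $1=\lambda_1>\rho=\lambda_2\ge\dots\ge\lambda_m\ge\frac12$ and $(1-\rho)^{-1}\prec1$. Every power $W^k$ has constant diagonal.

The diagonal condition holds for vertex-transitive weighted graphs. Examples satisfying Assumption 2 include sufficiently lazy walks on complete graphs, hypercubes and Cayley expanders.

Define

$$\Gamma=\frac1m\sum_{l=2}^m\frac{\lambda_l}{1-\lambda_l},\qquad Q=\frac{8\eta\sigma\sqrt N}{n}\,\Gamma,\qquad L=\log\frac{\sigma\sqrt N}{\alpha^2d}.$$

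**Assumption 3 (algorithm).** We have $N^{-o(1)}\le\eta\sigma\sqrt N/n\le\frac18$, $\ \alpha^2\le\sigma/d$, and $L\prec1$.

## 4 Main Result

For $\kappa\ge0$, let $\tau_\kappa>\kappa$ be the unique solution of the first equation below, and define $C_\kappa$ by the second:

$$2\tau_\kappa e^{\tau_\kappa^2}\int_\kappa^{\tau_\kappa}e^{-x^2}\,dx=1,\qquad C_\kappa=\frac{\sinh(4\tau_\kappa^2)}{4\tau_\kappa^2}.\tag{4}$$

Both quantities increase to infinity with $\kappa$. At $\kappa=0$ they equal $0.620\ldots$ and $1.443\ldots$, respectively.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose $L/Q\to\kappa\in[0,\infty)$. With probability tending to one, the following statements hold.*

*(a) All agents converge to one pair $(u^\infty,v^\infty)$, whose estimate satisfies $Xw^\infty=y$. For every $\epsilon\in(0,1)$, we have $\max_i\|w^{t,i}-w^\infty\|\le\epsilon\sigma$ once $t\ge N^{1+o(1)}\log(2/\epsilon)$.*

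*(b) Uniformly over all coordinates,*

$$u_j^\infty v_j^\infty=(1+o(1))\,\frac{e^{-2\tau_\kappa^2}}{4\tau_\kappa}\cdot\frac{\sigma\sqrt N}{d}.$$

*(c) The estimation error is*

$$\|w^\infty-w^\star\|=(1+o(1))\,\sigma\sqrt{C_\kappa\frac Nd}+O_\prec\Big(\sigma\sqrt{\frac sN}\Big).$$

- *Mechanism.* An agent whose data favor a coordinate holds a larger copy of it, and the multiplicative update gives that copy more weight. Averaging therefore increases both $u_j$ and $v_j$, much as a population gains from a patchy habitat. The gain is nearly equal across coordinates, and it ends when the noise has been fitted.

- *Origin of the constant.* Let $\tau$ be the accumulated residual in the direction of $\xi$, suitably scaled, and let $B\approx(\|u\|^2+\|v\|^2)/\|\xi\|$. The proof shows that $B$ is negligible until $\tau=\kappa$ and then follows $dB/d\tau=1+2\tau B$. The unfitted fraction of the noise is $1-2\tau B$. Setting it to zero gives (4).

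- *Dependence on network connectivity.* Slowing the gossip increases $\Gamma$ and decreases $C_\kappa$. Once $Q\gg L$, the leading terms no longer depend on $\alpha$, $\eta$ or $W$. Any network in Assumption 2 can be brought into this regime by using $(1-\theta)I+\theta W$, which has $\Gamma\gtrsim1/\theta$.

**Corollary 1.** *In the setting of Theorem 1, with probability tending to one, $\|w^\infty-w^\star\|^2\prec\sigma^2(s/N+N/d)$. If also $sd\le N^{2-c}$, then*

$$\frac{\|w^\infty-w^\star\|^2}{\min_{Xw=y}\|w-w^\star\|^2}\longrightarrow C_\kappa\quad\text{in probability}.$$

When $sd\ge N^2$, the first bound is the sparse minimax rate up to a factor $N^{o(1)}$.

## 5 Overfitting under Perfect Mixing

With perfect averaging, (3) is centralized gradient descent. The next result shows that the network is responsible for the accuracy in Theorem 1.

**Proposition 1.** *Let Assumption 1 hold and let $W=\frac1m\mathbf 1\mathbf 1^T$. Suppose $L/\log N\to\infty$ and $\eta\sigma\sqrt N\,L\le1$. With probability tending to one, the training residual tends to zero and*

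$$\liminf_{t\to\infty}\|w^{t,i}-w^\star\|^2\ge\sigma^2N^{-o(1)}.$$

For example, fix $n$, let $m$ be a power of two, and take $\sigma=1$, $\alpha=e^{-\log^2N}$ and $\eta=N^{-1/2}\log^{-3}N$. Perfect averaging gives squared error at least $N^{-o(1)}$. Now place the agents on a hypercube, and let each give total weight $\log^{-6}N$ to its neighbors. Then $Q\gtrsim\log^3N\gg L$. With the same data, initialization and step size, Theorem 1 gives polynomially small error with constant $C_0$.

## 6 Conclusion

Slow gossip selects the effective initialization of DGD, and its choice makes interpolation nearly harmless. The analysis is asymptotic and assumes Gaussian data, few samples per agent and a symmetric network with subpolynomial relaxation time. It does not cover rings or irregular graphs. The $N^{1+o(1)}$ iterations are also more than early stopping requires. Finally, Proposition 1 compares the methods at the same small $\alpha$; it does not exclude a good centralized limit at a specially tuned $\alpha$.

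# A Appendix

Sections A.1 and A.2 give notation and all probabilistic estimates used for Theorem 1. Section A.3 solves for the consensus errors. Section A.4 controls the averaged trajectory, and Section A.5 proves the main results.

## A.1 Full Notations

Rescaling $(y,u,v,\eta)$ to $(y/\sigma,u/\sqrt\sigma,v/\sqrt\sigma,\eta\sigma)$ lets us take $\sigma=1$. Put

$$\gamma=4\eta=N^{-1/2+o(1)},\qquad\omega=(s/N)^{1/4}+(N/d)^{1/2},\qquad\bar\tau=\tau_\kappa+1.$$

The number $\omega\ge N^{-1/4}$ is polynomially small, so anything $\prec$ a positive power of $\omega$ is $o(1)$. We redefine $Q=2\gamma\|\xi\|\Gamma/n$, which changes it by a factor $1+o(1)$. Note that $\Gamma,Q\prec1$. Also $Q\to\infty$, because $L\ge\frac12\log N$.

Let $A=[X,-X]$. Denote its columns by $A_j\in\mathbb R^N$ and their blocks by $A_{ij}\in\mathbb R^n$. Set

$$\hat\xi=\xi/\|\xi\|,\qquad P=I-\hat\xi\hat\xi^T,\qquad g=A^T\hat\xi,\qquad V=W-\tfrac1m\mathbf 1\mathbf 1^T.$$

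Let $\Gamma_k$ be the common diagonal entry of $V^k$, so that $\Gamma=\sum_{k\ge1}\Gamma_k$.

For $j\le2d$, let $z_j\in\mathbb R^m$ collect the agents' copies of coordinate $j$ of $(u,v)$. Define $r_i=y_i-X_iw^i$ and $h_{ij}=\frac\gamma n\langle A_{ij},r_i\rangle$. We omit the time index when possible, mark the next iterate by $+$, and write $\Delta$ for a one-step increment. Iteration (3) reads $z_j^+=W(z_j\odot(1+h_j))$.

Write $z_j=\bar z_j(\mathbf 1+\phi_j)$ with $\phi_j\perp\mathbf 1$. Then

$$\bar z_j^+=\bar z_j(1+\mu_j),\qquad\mu_j=\frac\gamma N\langle A_j,r\rangle+\frac{\langle\phi_j,h_j\rangle}{m},\qquad\phi_j^+=\frac{V(\phi_j+h_j+\phi_j\odot h_j)}{1+\mu_j}.\tag{5}$$

Let $p_j=\bar z_j^2$ and $K=A\operatorname{diag}(p)A^T$. The residual of the averaged parameters is $\bar r=y-Ap$.

The accumulated residual and its components are

$$\nu^t=\frac\gamma N\sum_{t'<t}r^{t'},\qquad\tau=\langle\nu,\hat\xi\rangle,\qquad x=2A^TP\nu.$$

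The effective initialization $a_t$ is defined by $a_0=\alpha$ and

$$\log\frac{a_{t+1}}{a_t}=G_t:=\frac{\gamma^2}{nN}\langle r^t,S^t\rangle,\qquad S^t=\sum_{k=1}^t\Gamma_kr^{t-k}.$$

Define $\zeta$, the error vector $\varepsilon$, and $\zeta'$ by

$$\zeta_j=a^2e^{2\tau g_j},\qquad p_j=\zeta_je^{x_j+\varepsilon_j},\qquad\zeta_j'=\zeta_je^{\varepsilon_j}.\tag{6}$$

Finally, set

$$Z=2da^2e^{2\tau^2},\qquad B=\frac Z{\|\xi\|},\qquad U=1-2\tau B,\qquad\Psi=\sum_j\zeta_j'(e^{x_j}-1-x_j).$$

The quantities $\nu,\varepsilon,\Psi$ and $\phi_j$ vanish at time zero.

## A.2 Preliminary Lemmas

Let $M_k=V^k\otimes\mathbf 1_n\mathbf 1_n^T$ and $Y_{jk}=M_k\odot(A_jA_j^T-I)$. Assumption 2 gives $M_k\odot I=\Gamma_kI$. Put $\pi_j(\tau)=e^{2\tau g_j-2\tau^2}/(2d)$, so that $\zeta=Z\pi$, and let $k_0=\lceil\log^2N/(1-\rho)\rceil$.

**Lemma 1.** *With probability tending to one, the following hold.*

*(i) We have $\|\xi\|=(1+o(1))\sqrt N$ and $\|g\|_\infty\le\log^{2/3}N$. The entries of $X,y,\xi$ and the number $\langle Xw^\star,\hat\xi\rangle$ are $O_\prec(1)$. All singular values of $X$ are $(1+o(1))\sqrt d$. Every $N$-column submatrix of $A$ has norm $\prec\sqrt N$. Every $v$ with at most $N/\log^2N$ nonzero entries satisfies $\|PXv\|\ge\frac12\sqrt N\|v\|$.*

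*(ii) Uniformly for $|\tau|\le\bar\tau$, we have $\|\pi\|_\infty\prec1/d$ and*

$$\big|\|\pi\|_1-1\big|+|\langle g,\pi\rangle-2\tau|+\Big|\frac1d\sum_{j\le d}\sinh^2(2\tau g_j)-\frac{e^{8\tau^2}-1}{2}\Big|\prec d^{-1/2},$$

$$\|PA\pi\|+\|X^TPA\pi\|_\infty+\|A\operatorname{diag}(\pi)A^T-I-4\tau^2\hat\xi\hat\xi^T\|\prec\omega.$$

*(iii) For all $j,k$, we have $\|Y_{jk}\|\prec\rho^k$. For $k\le k_0$, $|\tau|\le\bar\tau$ and all $r,r'\in\mathbb R^N$,*

$$\Big\|\sum_j\pi_jY_{jk}\Big\|\prec\omega,\tag{7}$$

$$|\langle r',Y_{jk}r\rangle|\prec\frac{\|r\|\|r'\|}{\sqrt N}+\|Pr\|\|r'\|+\|r\|\|Pr'\|,\tag{8}$$

$$\Big(\sum_j\langle r',Y_{jk}r\rangle^2\Big)^{1/2}\prec\sqrt d\,\min\{\|r\|_4\|r'\|_4,\ \|r\|_\infty\|r'\|\}.\tag{9}$$

*Proof.* Condition on $\xi$. The vector $(g_j)_{j\le d}$ is standard Gaussian and independent of $PX$. Part (i) consists of the usual Gaussian tail, singular value and restricted isometry bounds [16].

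For (ii), first fix $\tau$. Truncating the $g_j$ at $\log^{2/3}N$ makes the summands of the three scalar averages $O_\prec(1)$. It changes their means by less than any power of $N$. Hoeffding's inequality gives the first display.

Now condition on $g$. If $v$ is fixed and $\|v\|_\infty\prec1/d$, then $\|PXv\|\prec\sqrt{N/d}$. The $j$th entry of $X^TPXv$ is $v_j\|PA_j\|^2$ plus a conditionally Gaussian term of variance $\prec N/d$. Taking $v_j=\pi_j-\pi_{j+d}$ bounds the two vector terms.

For the matrix term, write $A\operatorname{diag}(\pi)A^T=XDX^T$ with $D_{jj}=\pi_j+\pi_{j+d}$, and split along $\hat\xi$ and its complement.

- The scalar block is $1+4\tau^2+O_\prec(d^{-1/2})$, by Hoeffding's inequality.
- The off-diagonal block is $PXv$ with $v_j=D_{jj}g_j$.
- The remaining block is $(\operatorname{tr}D)P+O_\prec(\sqrt{N/d})$, by Bernstein's inequality on a $1/4$-net of the sphere.

These estimates fail with probability smaller than any power of $N$. A polynomially fine grid in $\tau$ makes them uniform.

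For (iii), use $\|M_k\|\le n\rho^k$ and $M_k\odot vv^T=\operatorname{diag}(v)M_k\operatorname{diag}(v)$. These give $\|Y_{jk}\|\prec\rho^k$ and $\|M_k\odot\hat\xi\hat\xi^T\|\prec1/N$. Schur's inequality $\|M\odot M'\|\le\|M\|\|M'\|$ and (ii) now give (7).

The matrix $M_k\odot\hat\xi\hat\xi^T$ has Frobenius norm $\prec N^{-1/2}$. The Hanson–Wright inequality therefore gives $|\langle\hat\xi,Y_{jk}\hat\xi\rangle|\prec N^{-1/2}$ for all $j$ and $k\le k_0$. Splitting $r,r'$ along $\hat\xi$ proves (8).

For (9), regard $v_j=|M_k|^{1/2}\odot(A_jA_j^T-I)$ as a vector in $\mathbb R^{N^2}$, with the absolute value and square root taken entrywise. These vectors are independent for $j\le d$. The entries of $|M_k|$ are at most $1$, and its row sums are at most $2n$. Hence $\mathbb Ev_jv_j^T\preceq2I$, and $\|v_j\|^2\prec N$ when $\|A_j\|_\infty\le\log N$.

The matrix Chernoff bound [17] states that a sum $\Sigma$ of independent positive semidefinite $N^2\times N^2$ matrices of norm at most $R$ satisfies $\mathbb P(\|\Sigma\|\ge t)\le N^22^{-t/R}$ for $t\ge2e\|\mathbb E\Sigma\|$. Apply it to the truncated $v_jv_j^T$ with $t=4ed$. It follows that

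$$\sum_j\langle r',Y_{jk}r\rangle^2\lesssim d\sum_{l,l'}|(M_k)_{ll'}|\,(r'_l)^2r_{l'}^2.$$

The row-sum bound proves (9). ∎

We work on this event throughout the proof of Theorem 1. In sums involving $Y_{jk}$, the terms with $k>k_0$ are smaller than any power of $N$. The remaining $k_0\prec1$ terms cost only a factor $N^{o(1)}$.

## A.3 Consensus Errors and Local Residuals

Call a time $t$ *regular* if, at every time up to $t$, all $z_{ij}$ are positive and

$$\begin{gathered}\|r\|\le\|y\|,\qquad\|r\|_4^2\le\omega N,\qquad\|P\nu\|^2\le\omega,\qquad\Psi\le\omega\sqrt N,\\ \|\varepsilon\|_\infty\le1,\qquad\|\varepsilon\|\le\omega\sqrt d,\qquad|\tau|\le\bar\tau,\qquad B\le1.\end{gathered}\tag{10}$$

Time zero is regular. We will show that all times are regular. We first record some consequences of (10).

Split $p-\zeta=p^{\rm in}+p^{\rm out}$ according to whether $x_j\le1$ or $x_j>1$. In the first case, $|p_j-\zeta_j|\lesssim\zeta_j(|x_j|+|\varepsilon_j|)$. In the second, $\zeta_j\le p_j\le4\zeta_j'(e^{x_j}-1-x_j)$. Since $\|\zeta\|_\infty\prec\sqrt N/d$,

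$$\|p^{\rm in}\|\prec\sqrt{N/d}\,(\|P\nu\|+\omega),\qquad\|p^{\rm out}\|_1\le4\Psi.\tag{11}$$

We also have

$$\|PA\zeta'\|\prec\omega\sqrt N,\qquad\|p\|_1=Z+O_\prec(\omega\sqrt N),\qquad\frac\gamma N\|K\|\prec\omega.\tag{12}$$

The first bound follows from Lemma 1(ii) and $\|\zeta'-\zeta\|\prec\omega\sqrt{N/d}$. The second follows from $\|p\|_1=\|\zeta'\|_1+2\langle P\nu,A\zeta'\rangle+\Psi$. For the third, the same split gives $\|K\|\prec\sqrt N+N\Psi$.

Directly from the definitions,

$$|\Delta\tau|+|G|+|\Delta\log B|\prec N^{-3/2}\|r\|\prec1/N.\tag{13}$$

**Lemma 2.** *Let $t$ be regular. Put $\vartheta=N^{-1/4}+N^{-1/2}\max_{t'\le t}\|r^{t'}\|_4$ and $\bar\rho=(1+\rho)/2$. Then $z^{t+1}>0$. For all $j$ and $t'\le t+1$,*

$$\|\phi_j^{t'}\|\prec\frac1{\sqrt N}\sum_{k=1}^{t'}\bar\rho^k\|r^{t'-k}\|\prec1,\qquad\|\phi_j^{t'}\|_4\prec\vartheta,\qquad\Big\|\phi_j^{t'}-\sum_{k=1}^{t'}V^kh_j^{t'-k}\Big\|\prec\vartheta^2.$$

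*At regular times, $|\mu_j|\prec\|r\|/N\prec N^{-1/2}$ and*

$$\Big|\mu_j-\frac\gamma N\langle A_j,r\rangle\Big|\prec N^{-3/2}\|\phi_j\|\|r\|\prec\frac1N.\tag{14}$$

*Proof.* For $q=2,4$, we have $\|h_j\|_q\prec\|r\|_q/\sqrt N$. In particular $\|h_j\|_\infty\prec\sqrt\omega$, which preserves positivity. The number $\mu_j$ is a weighted average of the entries of $h_j$, so $|\mu_j|\prec\sqrt\omega$.

Rewrite (5) as

$$\phi_j^+=V(\phi_j+h_j+\varrho_j),\qquad\varrho_j=\frac{\phi_j\odot h_j-\mu_j(\phi_j+h_j)}{1+\mu_j}.$$

Here $\|\varrho_j\|_q\prec\sqrt\omega(\|\phi_j\|_q+\|h_j\|_q)$. For $q=2$, this gives $\|\phi_j^+\|\le\bar\rho(\|\phi_j\|+\|h_j\|)$. The first bound and both estimates for $\mu_j$ follow.

For $q=4$, use $\|V^k\|_{4\to4}\le\min(2,m\rho^k)$, whose sum over $k$ is $\prec1$. Unrolling the recursion gives $\max_{t'}\|\phi_j^{t'}\|_4\prec\vartheta+\sqrt\omega\max_{t'}\|\phi_j^{t'}\|_4$, which proves the second bound. Consequently $\|\varrho_j\|\prec\vartheta^2+N^{-1/2}\prec\vartheta^2$. Unrolling once more proves the third. ∎

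**Lemma 3.** *Let $\hat r=\bar r/(1+QB)$. At every regular time $t$,*

$$\|\Delta\bar r\|+\|\Delta\hat r\|+\|r-\hat r\|\prec\omega\sqrt N,\qquad\|S^t-\Gamma\hat r^t\|\prec(\omega+\rho^t)\sqrt N.$$

*Proof.* By Lemma 2, $\Delta p_j=p_j\big(\frac{2\gamma}N\langle A_j,r\rangle+O_\prec(1/N)\big)$. Hence $\Delta\bar r=-\frac{2\gamma}NKr+O_\prec(1)$. Equations (12) and (13) bound the two increments.

The exact relation between the residuals is

$$r_i=\bar r_i-\sum_jp_jA_{ij}(2\phi_{ij}+\phi_{ij}^2).\tag{15}$$

Since $\|p\|_1\prec\sqrt N$ and $\vartheta^2\prec\omega$, Lemma 2 gives

$$r^t=\bar r^t-\frac{2\gamma}n\sum_{k=1}^t\sum_jp_j^t(\Gamma_kI+Y_{jk})r^{t-k}+O_\prec(\omega\sqrt N).$$

We claim that $\|\sum_jp_jY_{jk}r^{t-k}\|\prec\omega N$. For the part $\zeta$ of $p$, use (7). For $p^{\rm out}$, use its $\ell_1$ bound. For $p^{\rm in}$, Cauchy–Schwarz and (9) give a bound $\prec\|p^{\rm in}\|\sqrt d\,\|r^{t-k}\|_\infty\prec\omega N$.

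Set $b=2\gamma Z/n$. Then $b\Gamma=QB$, and $b\le1+o(1)$ by Assumption 3. Using (12), we have shown that

$$r^t=\bar r^t-b_tS^t+O_\prec(\omega\sqrt N).$$

To solve this equation, define, for $2\le l\le m$,

$$\psi_l^t=\sum_{k=1}^t\lambda_l^kr^{t-k}-\frac{\lambda_l}{1-\lambda_l}\hat r^t,\qquad\bar\psi^t=\frac1m\sum_{l=2}^m\psi_l^t=S^t-\Gamma\hat r^t.$$

Then $r-\hat r=-b\bar\psi+O_\prec(\omega\sqrt N)$, and

$$\psi_l^+=\lambda_l(\psi_l+r-\hat r)-\frac{\lambda_l}{1-\lambda_l}\Delta\hat r=\lambda_l(\psi_l-b\bar\psi)+O_\prec(\omega\sqrt N).$$

For $0\le b\le2$, the map $(\psi_l)\mapsto(\psi_l-b\bar\psi)$ does not increase $(m^{-1}\sum_l\|\psi_l\|^2)^{1/2}$. Therefore $\|\bar\psi^t\|\prec(\omega+\rho^t)\sqrt N$.

Finally, (13) gives $b^+/b\le1/\rho$. Thus $b_t\rho^t\le b_0\prec N^{-1/2}$, and $\|r-\hat r\|\prec\omega\sqrt N$. ∎

## A.4 The Averaged Trajectory

The next lemma improves the bounds in (10).

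**Lemma 4.** *Fix a deterministic horizon $T\prec N$, and let $t\le T$ be regular. At all times up to $t+1$,*

$$\|P\nu\|\prec\omega,\quad\Psi\prec\omega^2\sqrt N,\quad\|r\|_4\prec\omega\sqrt N,\quad\|\varepsilon\|_\infty\prec\omega,\quad\|\varepsilon\|\prec\omega^2\sqrt d.\tag{16}$$

*Moreover,*

$$\sum_{t'\le t}\|Pr^{t'}\|^2\prec\omega^2N^2,\qquad\frac{\langle r^t,\hat\xi\rangle}{\|\xi\|}=\frac{U_t}{1+QB_t}+O_\prec(\omega).\tag{17}$$

*Proof.* By (13) and $L\prec1$, we have $|\log a|\prec1$ up to time $t+1$. Equation (6) and $x_{j+d}=-x_j$ then give $\|x\|_\infty\prec1$ at regular times. This extends to time $t+1$, since $\|\Delta x\|_\infty\prec N^{-1/2}$. Hence

$$|\langle P\nu,Xw^\star\rangle|\prec\|w^\star\|_1\prec\sqrt s\le\omega^2\sqrt N.\tag{18}$$

*Step 1: the direction of $\nu$.* We have the identity

$$PA(p-\zeta')=PXw^\star-P\bar r-PA\zeta'.\tag{19}$$

The inner product of its left side with $2P\nu$ is $\sum_j\zeta_j'x_j(e^{x_j}-1)\ge\Psi$. Thus (12) and (18) give

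$$\Psi+2\langle P\nu,\bar r\rangle\prec\omega^2\sqrt N+\omega\sqrt N\|P\nu\|.\tag{20}$$

Since $\Psi\ge0$, Lemma 3 yields

$$\Delta\|P\nu\|^2=\frac{2\gamma}N\langle P\nu,r\rangle+\frac{\gamma^2}{N^2}\|Pr\|^2\prec\frac{\omega^2+\omega\|P\nu\|}{N}.$$

Summing and taking the maximum over time gives $\|P\nu\|\prec\omega$. Substituting into (20) and using Lemma 3 again, we obtain

$$\Psi\prec\omega^2\sqrt N+\omega\|Pr\|.\tag{21}$$

*Step 2: dissipation.* Since $\zeta_j'=p_je^{-x_j}$, Lemma 2 gives $\Delta\log\zeta_j'=2g_j\Delta\tau+O_\prec(1/N)=O_\prec(1/N)$. Expand $e^x-1-x$ to second order, using $\Delta x=\frac{2\gamma}NA^TPr$. This gives

$$\Delta\Psi\le\frac{2\gamma}N\langle A(p-\zeta'),Pr\rangle+\frac{4\gamma^2}{N^2}\|K\|\|Pr\|^2+O_\prec\Big(\frac{\Psi+1}{N}\Big).$$

Insert (19), (12), (21) and $P\bar r=(1+QB)Pr+O_\prec(\omega\sqrt N)$. We find

$$\Delta\Psi\le2\Delta\langle P\nu,Xw^\star\rangle-\frac\gamma N\Big(\frac32\|Pr\|^2-O_\prec(\omega\sqrt N)\|Pr\|\Big)+O_\prec\Big(\frac{\omega^2}{\sqrt N}\Big).$$

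By Young's inequality,

$$\Delta\Psi+\frac\gamma N\|Pr\|^2\le2\Delta\langle P\nu,Xw^\star\rangle+O_\prec(\omega^2/\sqrt N).$$

Summation and (18) prove the bounds on $\Psi$ and $\sum\|Pr\|^2$.

*Step 3: the residual.* At regular times, (11) now gives $\|Ap^{\rm in}\|\prec\omega\sqrt N$. By Lemma 1(ii),

$$\bar r=y-2\tau Z\hat\xi-Ap^{\rm out}+O_\prec(\omega\sqrt N).$$

Lemma 3 gives $\|\bar r\|\prec\sqrt N$, so this identity implies $\|Ap^{\rm out}\|\prec\sqrt N$. Also,

$$\|Ap^{\rm out}\|_\infty+|\langle Ap^{\rm out},\hat\xi\rangle|\prec\Psi\prec\omega^2\sqrt N.$$

Projection onto $\hat\xi$ proves the second statement of (17). The inequality $\|v\|_4^2\le\|v\|\|v\|_\infty$, together with $\|y\|_4+Z\|\hat\xi\|_4\prec N^{1/4}$, gives $\|\bar r\|_4\prec\omega\sqrt N$. By Lemma 3 the same holds for $r$, and hence $\vartheta\prec\omega$. At time $t+1$, use the bound on $\Delta\bar r$, equation (15) and $\|\phi_j^{t+1}\|_4\prec\omega$.

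*Step 4: uniformity of the gain.* By definition, $\Delta\varepsilon_j=2\big(\log(1+\mu_j)-\frac\gamma N\langle A_j,r\rangle-G\big)$. Lemma 2, now with $\vartheta\prec\omega$, gives

$$\Delta\varepsilon_j^{t'}=\frac{2\gamma^2}{nN}\sum_{k=1}^{t'}\langle r^{t'},Y_{jk}r^{t'-k}\rangle+O_\prec\Big(\frac{\omega^2}N+\mu_j^2\Big).$$

Splitting $r$ along $\hat\xi$ in (14) gives $\mu_j^2\prec(1+\|Pr\|^2)/N^2$. The remainders therefore sum to $O_\prec(\omega^2)$ in every coordinate.

By (9), the main terms have total $\ell_2$ norm $\prec TN^{-2}\sqrt d\,\omega^2N\prec\omega^2\sqrt d$. By (8) and (17), their total in each coordinate is

$$\prec N^{-3/2}\sum_{t'\le t}(1+\|Pr^{t'}\|)\prec\omega.\qquad∎$$

Convergence will follow from the energy

$$E=\frac\eta n\|r\|^2+\frac12\sum_jz_j^T(W^{-1}-I)z_j.$$

Its gradient is $\nabla_{z_j}E=-z_j\odot h_j+(W^{-1}-I)z_j$, so that $z_j^+=z_j-W\nabla_{z_j}E$.

**Lemma 5.** *At regular times, $E^+\le E-\frac18\|\nabla E\|^2$. There is a deterministic $H$ with $N\le H\prec N$ such that, at any regular time with $B\ge1/(4\bar\tau)$ and $\max_j\|\phi_j\|\le\omega^{1/8}$,*

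$$E^+\le(1-1/H)E.$$

*Proof.* On the segment from $z^t$ to $z^{t+1}$, Lemma 2 gives $z_{ij}=\bar z_j^t(1+O_\prec(\sqrt\omega))$. The residual entries there are $O_\prec(\sqrt{\omega N})$, so the corresponding $h_{ij}$ are $o(1)$. The Hessian block of $\frac\eta n\|r\|^2$ at agent $i$ therefore has norm at most

$$\frac{2\gamma}n\Big\|\sum_jz_{ij}^2A_{ij}A_{ij}^T\Big\|+\max_j|h_{ij}|\le b+o(1)\le\frac32.$$

Here we used Lemma 1(ii) on a diagonal block, and $\|p-\zeta\|_1\prec\sqrt{\omega N}$. Thus $\nabla^2E\preceq W^{-1}+\frac12I\preceq\frac32W^{-1}$ on the segment, with $W$ acting on the agent index. Taylor's formula and $W\succeq I/2$ prove the first claim.

For the second, the mean entry of $\nabla_{z_j}E$ is $-\bar z_j\mu_j$. Hence $\|\nabla E\|^2\ge m\sum_jp_j\mu_j^2$. By (6), $p_j+p_{j+d}\ge2a^2/e$, so $K\succeq(2a^2/e)XX^T$. The lower bound on $B$ gives $\lambda_{\min}(K)\gtrsim\sqrt N$. Using (14),

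$$\Big(\sum_jp_j\mu_j^2\Big)^{1/2}\ge\frac\gamma N(r^TKr)^{1/2}-O_\prec(\omega^{1/8}N^{-5/4}\|r\|)\ge N^{-5/4-o(1)}\|r\|.$$

It follows that $\|r\|^2/\sqrt N\prec N\|\nabla E\|^2$.

The nonzero eigenvalues of $W^{-1}-I$ are at least $1-\rho$. The second term of $E$ is therefore

$$\prec\sum_j\|(W^{-1}-I)z_j\|^2\lesssim\|\nabla E\|^2+\sum_j\|z_j\odot h_j\|^2\prec\|\nabla E\|^2+\frac{\|r\|^2}{\sqrt N}.$$

Thus $E\prec N\|\nabla E\|^2$, which proves the claim. ∎

Since $E_0=\frac\eta n\|y\|^2$, descent preserves $\|r\|\le\|y\|$. Combining this with Lemmas 2 and 4 and (13), we obtain:

$$\text{if }t\le T\text{ is regular, }|\tau_t|\le\bar\tau-\tfrac12\text{ and }B_t\le0.9,\text{ then }t+1\text{ is regular.}\tag{22}$$

## A.5 Proof of Main Results

### A.5.1 Proof of Theorem 1

Let $T_1=\lceil m\Gamma\log^2N\rceil$ and $T=T_1+\lceil H\log^2N\rceil$. Then $T\prec N$. This choice is not circular, because Lemma 5 does not use Lemma 4.

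*Step 1: the scalar equation.* Let $t_1$ be the first time at which $U\le\omega^{1/4}$, and put $\gamma'=\gamma\|\xi\|/N$. Consider a regular time $t<\min(t_1,T)$. By (17),

$$\Delta\tau=\gamma'\Big(\frac U{1+QB}+O_\prec(\omega)\Big)\ge\frac{\gamma'U}{3Q}>0.\tag{23}$$

By Lemma 3 and (17),

$$\frac{2G_t}Q=\gamma'\left[\Big(\frac U{1+QB}\Big)^2+\frac{\|Pr\|^2}{\|\xi\|^2}+O_\prec(\omega+\rho^t)\right].\tag{24}$$

Define $F=B+\frac2Q\log(a/\alpha)$. Since $\Delta B=B(2G+4\tau\Delta\tau)+O_\prec(N^{-2})$, equations (23) and (24) give

$$\begin{aligned}\Delta F&=(1+QB)\frac{2G}Q+4\tau B\,\Delta\tau+O_\prec(N^{-2})\\&=(1+2\tau B)\Delta\tau+O_\prec\Big(\frac{\omega+\rho^t}N+\frac{\|Pr\|^2}{N^2}\Big).\end{aligned}$$

By (17), the errors sum to $O_\prec(\omega)$.

The definitions also give $F=B+(\log B)/Q+\kappa+o(1)$. Considering separately $B<1/Q$ and $1/Q\le B\le1$, we obtain $B=(F-\kappa)_++o(1)$, uniformly in time.

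Thus $F$ follows an Euler scheme, with vanishing mesh and vanishing total error, for

$$\frac{dF}{d\tau}=1+2\tau(F-\kappa)_+,\qquad F(0)=0.$$

The right side is Lipschitz in $F$ for $0\le\tau\le\bar\tau$. Grönwall's inequality gives, at regular times $t\le\min(t_1,T)$,

$$B_t=\Big(e^{\tau_t^2}\int_\kappa^{\tau_t}e^{-x^2}dx\Big)_++o(1).\tag{25}$$

While $U>0$, equations (4) and (25) imply $\tau\le\tau_\kappa+o(1)$ and $B\le1/(2\tau_\kappa)+o(1)<0.9$. By (22), all times up to $\min(t_1,T)$ are regular.

*Step 2: duration.* By (23), there are $O(Q/\gamma')$ steps with $U>1/2$. Once $U\le1/2$, we have $\tau\ge1/4$ and $B\ge1/(4\bar\tau)$. Equation (13) then implies $t\ge N^{1-o(1)}$, so $\rho^t\le\omega$. Hence (24) gives $G>0$, and $B$ increases. It follows that

$$\Delta U\le-2B\Delta\tau\le-\frac{\gamma'}{6Q\bar\tau}U.$$

Since $Q/\gamma'=2m\Gamma$, we obtain $N^{1-o(1)}\le t_1\le T_1$. The increments of $U$ are $O_\prec(1/N)$, so $U_{t_1}=O_\prec(\omega^{1/4})$. By (25), at time $t_1$,

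$$\tau=\tau_\kappa+o(1),\qquad B=\frac1{2\tau_\kappa}+o(1).\tag{26}$$

*Step 3: convergence.* By (17), some $t_0\in[t_1-\omega N,t_1]$ satisfies $\|Pr^{t_0}\|^2\prec\omega N$. By (13), equation (26) also holds at $t_0$, and $|U_{t_0}|\prec\omega^{1/4}$. Equation (17) and Lemma 3 give

$$\|r^{t_0-k}\|\prec(1+k)\omega^{1/4}\sqrt N\qquad(0\le k\le t_0).$$

Lemma 2 gives $\max_j\|\phi_j^{t_0}\|\prec\omega^{1/4}$. Since $W^{-1}-I\preceq I$, we have $E_{t_0}\prec\sqrt{\omega N}$.

As long as later times are regular and $B\ge1/(4\bar\tau)$, descent keeps $\|r\|\prec\omega^{1/4}\sqrt N$. Lemma 2 then keeps $\|\phi_j\|\prec\omega^{1/4}$. The second part of Lemma 5 applies and gives

$$\|r^t\|\prec\omega^{1/4}\sqrt N\,e^{-(t-t_0)/(2H)}.\tag{27}$$

By (13), the total change of $\tau$ and $\log B$ after $t_0$ is $O_\prec(\omega^{1/4})$. Thus (26) persists, and (22) continues the induction up to $T$.

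Beyond $T$, the sum of the right side of (27) is smaller than any power of $N$. At a regular time, the increments of $\nu,\log a,\log p_j,\varepsilon$ and $\Psi$ are at most $N^{O(1)}\|r\|$. Also $\|r\|_4\le\|r\|$. The induction therefore continues indefinitely, and (16), (26) and (27) hold for all later times.

In particular, $p,\nu,a$ and $\varepsilon$ converge, while $r$ and all $\phi_j$ tend to zero. Lemma 2 and (27) give

$$\max_i\|w^{t,i}-w^\infty\|\le N^{O(1)}e^{-(t-t_0)/(2H)}.$$

This proves (a). At the limit, $u_jv_j=a^2e^{(\varepsilon_j+\varepsilon_{j+d})/2}$, and (26) gives

$$a^2=(1+o(1))\frac{\sqrt N\,e^{-2\tau_\kappa^2}}{4\tau_\kappa d}.\tag{28}$$

Together with (16), this proves (b).

*Step 4: the error.* All quantities now denote their limits. By (6) and (28), $\|x\|_\infty\prec1$. Write

$$p=\zeta+\zeta\odot x+q^{\rm in}+q^{\rm out},$$

where the last two vectors are supported on $\{x_j\le1\}$ and $\{x_j>1\}$, respectively. Since $\|\varepsilon\|_\infty=o(1)$,

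$$q^{\rm out}\ge0,\qquad|q_j^{\rm in}|\lesssim\zeta_j\big(\min(x_j^2,|x_j|)+|\varepsilon_j|\big).$$

By Lemma 1(i), the $N$ entries of $x$ largest in absolute value have sum of squares $\prec N\omega^2$. Every other entry is therefore $O_\prec(\omega)$. It follows that $q^{\rm out}$ has $\prec N\omega^2$ nonzero entries, and

$$\sum_j\min(x_j^4,x_j^2)\prec N\omega^2+d\omega^4\prec d\omega^4.$$

With (16), this gives $\|q^{\rm in}\|\prec\omega^2\sqrt{N/d}$.

Define $\beta\in\mathbb R^d$ by $\beta_j=q_j^{\rm out}-q_{j+d}^{\rm out}-w_j^\star$. Lemma 1(ii) gives $A(\zeta\odot x)=2ZP\nu+O_\prec(\omega^2\sqrt N)$. Applying $P$ to $Ap=y$ therefore yields

$$PX\beta+ZPA\pi+2ZP\nu=O_\prec(\omega^2\sqrt N).$$

Take the inner product with $PX\beta$:

$$\|PX\beta\|^2+Z\sum_{j\le d}\beta_j\big(x_j+(X^TPA\pi)_j\big)\prec\omega^2\sqrt N\,\|PX\beta\|.$$

If $w_j^\star=0$ and $\beta_j\ne0$, then $|x_j|>1$ and $\beta_j$ has the sign of $x_j$. Since $\|X^TPA\pi\|_\infty=o(1)$, these summands are nonnegative. The at most $s$ other summands contribute $O_\prec(\sqrt{Ns}\,\|\beta\|)$, including the factor $Z$.

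The vector $\beta$ has at most $N/\log^2N$ nonzero entries, so $\|\beta\|\le2\|PX\beta\|/\sqrt N$. We conclude that $\|\beta\|\prec\sqrt{s/N}+\omega^2\prec\omega^2$.

Finally, $\|\zeta\odot x\|\prec\omega\sqrt{N/d}\le\omega^2$. Since $w_j^\infty=p_j-p_{j+d}$,

$$w^\infty-w^\star=2a^2\sinh(2\tau X^T\hat\xi)+O_\prec(\omega^2).$$

By Lemma 1(ii) and (28), the first term has squared norm

$$(1+o(1))\,2da^4(e^{8\tau^2}-1)=(1+o(1))\,C_\kappa N/d.$$

As $\omega^2\le2\sqrt{s/N}+2N/d$ and $N/d$ is polynomially small, this proves (c). ∎

### A.5.2 Proof of Corollary 1

The first claim follows from Theorem 1(c). An interpolator satisfies $X(w-w^\star)=\xi$. Hence Lemma 1(i) gives

$$\min_{Xw=y}\|w-w^\star\|^2=\xi^T(XX^T)^{-1}\xi=(1+o(1))N/d.$$

If $sd\le N^{2-c}$, the second term in Theorem 1(c) is $o(\sqrt{N/d})$. ∎

### A.5.3 Proof of Proposition 1

Put $\Lambda=\log\alpha^{-2}=(1+o(1))L$ and $\lambda=\sqrt{2\log(d/N)}$. Fix $\delta\in(0,1/4)$. We may assume Lemma 1(i) and $\max_j\|A_j\|^2\le2N$.

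For a fixed unit vector $v$, the probability that $\|X^Tv\|_\infty\le(1-\delta/2)\lambda$ is at most $\exp(-N^{1+c'})$, for some $c'>0$. A $1/N$-net shows that, with probability tending to one, $\|X^Tv\|_\infty\ge(1-\delta)\lambda\|v\|$ for all $v$. By linear programming duality, there is $q\ge0$ with $Aq=y$ and

$$\|q\|_1\le\ell:=\frac{\|\xi\|}{(1-\delta)\lambda}+\|w^\star\|_1=\frac{(1+o(1))\sqrt N}{(1-\delta)\lambda}.$$

The step size condition gives $\gamma\ell\Lambda=o(1)$.

All agents agree, and $p_j^+=p_j(1+h_j)^2$ with the scalar $h_j=\frac\gamma N\langle A_j,r\rangle$. Consider

$$D=\sum_j\Big(q_j\log\frac{q_j}{p_j}-q_j+p_j\Big).$$

We have $D_0\le2\ell\Lambda$ and $D\ge\max(0,\frac12\|p\|_1-\ell)$. While $D\le D_0$, it follows that $\|p\|_1\le6\ell\Lambda$ and $|h_j|\le2\gamma(\|p\|_1+\ell)=o(1)$. Therefore

$$\Delta D\le2\langle p-q,h\rangle+\sum_j(p_j+2q_j)h_j^2\le-\frac\gamma N\|r\|^2.$$

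By induction this holds at every time. Thus $r^t\to0$ and $\sum_t(h_j^t)^2\le2\gamma D_0=o(1)$. Uniformly in $j$ and $t$,

$$\log p_j^t+\Lambda=2\langle A_j,\nu^t\rangle+o(1).$$

The sequence $\nu^t$ is bounded, because $p^t$ is bounded above, $A$ contains both signs of each column, and $X$ has full row rank.

Multiply the last display by $p_j^t-q_j$ and sum over $j$. The terms involving $\nu^t$ add up to $-2\langle r^t,\nu^t\rangle$, which tends to zero. Moreover, $\sum_jp_j\log p_j\ge-\|p\|_1\log(2d)-1$ and $\log p_j\le\log(6\ell\Lambda)=o(\Lambda)$. Hence

$$\limsup_t\|p^t\|_1\le(1+o(1))\ell.$$

Every limit point $w$ therefore interpolates and satisfies $\|w-w^\star\|_1\le(1+o(1))\ell$. With $g'=X^T\hat\xi$,

$$\|\xi\|=\langle g',w-w^\star\rangle\le(1-2\delta)\lambda\|w-w^\star\|_1+\big\|(|g'|-(1-2\delta)\lambda)_+\big\|\,\|w-w^\star\|.$$

The first term is at most $(1-\delta)\|\xi\|$ for large $N$. The thresholded Gaussian vector has expected squared norm at most $d(N/d)^{(1-2\delta)^2}\le Nd^{4\delta}$. By Markov's inequality, its squared norm is at most $Nd^{5\delta}$ with probability tending to one. Thus every limit point satisfies

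$$\|w-w^\star\|^2\ge\tfrac12\delta^2d^{-5\delta}.$$

Since $\delta$ is arbitrary and $d\le N^{1/c}$, the proposition follows. ∎
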